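# Aggregating Quantile Treatment Effects: When Is the Order Irrelevant?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohort distributions can be summarized by averaging cohort quantile treatment effects (QTTs) or by computing the QTT of the pooled population. Existing results bound how far apart the two summaries can be. We ask how close they can stay as the cohort weights vary. The two curves agree on an open set of weights if and only if all cohorts have the same QTT curve and that curve is flat wherever the cohorts differ. This rigidity has a sharp quantitative form. For bounded outcomes, the largest gap along a segment of weights is at least a constant times the cube of the change caused by the reweighting, and the exponent three cannot be lowered. Neither result requires densities. At a single quantile, agreement at all weights is compatible with heterogeneous effects, and we classify the designs that achieve it. Outside two degenerate cases, they form one explicit quadratic family.

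## 1 Introduction

A staggered difference-in-differences analysis delivers an untreated and a treated distribution, $F_{g,0}$ and $F_{g,1}$, for each cohort $g$. Let $Q_{g,d}$ be the quantile functions and $\delta_g=Q_{g,1}-Q_{g,0}$ the cohort QTT curves. For cohort weights $\omega$, Hounyo (2026) compares

$$
\mathrm{QTT}_{\rm avg}(\tau;\omega)=\sum_g\omega_g\delta_g(\tau),\qquad
\mathrm{QTT}_{\rm mix}(\tau;\omega)=\Big(\sum_g\omega_gF_{g,1}\Big)^{-1}(\tau)-\Big(\sum_g\omega_gF_{g,0}\Big)^{-1}(\tau),
$$

and gives sharp upper bounds on the gap $\Delta=\mathrm{QTT}_{\rm avg}-\mathrm{QTT}_{\rm mix}$. We ask the opposite question. If readers may use somewhat different weights, for which designs can all of them ignore the order of aggregation? For the remaining designs, how small can the gap be?

A two-cohort design shows that the gap can hide a good deal. Give the cohorts the densities $1\pm\eta(1-2y)$ on $[0,1]$, and let treatment exchange them. One cohort gains and the other loses, each by an amount of order $\eta$. Yet the gap is $O(\eta^3)$ at every quantile and every weight.

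Our main result says that no design hides more. Suppose outcomes lie in an interval of length $R$. For any number of cohorts and any weight vectors $\omega',\omega''$,

$$
\boxed{\;\sup_{\omega\in[\omega',\omega'']}\|\Delta(\cdot;\omega)\|_1\;\ge\;\frac{c}{R^2}\,\big\|\mathrm{QTT}_{\rm avg}(\cdot;\omega')-\mathrm{QTT}_{\rm avg}(\cdot;\omega'')\big\|_1^{3}\;}\tag{1}
$$

Here $c>0$ is universal and $\|\cdot\|_1$ is the $L^1(0,1)$ norm. Thus whenever the choice of weights matters, the order of aggregation matters too.

Proposition 1 identifies the designs with no gap at all. Proposition 2 bounds the gap above and below by powers of one distance between the untreated and treated cohort configurations, and it implies (1). Proposition 3 treats a single quantile, where rigidity fails in a way that can be described completely.

The closest antecedent is Proposition 1(vi) of Hounyo (2026). It restates equality as the coincidence of two state-specific distortions, lists three sufficient cases, and notes that the list is not exhaustive. Van Dijcke and Wüthrich (2026) decompose a related gap for distribution-valued outcomes. Firpo, Fortin and Lemieux (2009) relate conditional and unconditional quantile effects through density weights. In epidemiology, $\Delta=0$ is called direct collapsibility and is studied mainly as a property of an effect measure across all populations (Greenland, Robins and Pearl, 1999; Colnet et al., 2023). Cox (2007) and Vellaisamy (2009) give collapsibility conditions for quantile regression coefficients, defined as derivatives in a regressor. We know of no earlier classification under varying weights and no earlier lower bound of the form (1).

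Several ingredients are borrowed. Integrating quantile functions against rank weights is standard (Yaari, 1987). The moment step in Proposition 1 is the device of Cramér and Wold (1936). Our distance is modeled on the transport distance with a free boundary of Figalli and Gigli (2010). The form of Proposition 3 was suggested by the theorem of Graf and Sauer (1924) on webs of straight lines, although the proof does not use it.

## 2 Setup and Scope

Fix an event time and $K\ge2$ cohorts. We take the $2K$ distributions as identified and assume that they have finite means. Atoms and gaps in the support are allowed, so Propositions 1 and 2 also hold for empirical distributions. Quantile functions are left-continuous. Weights range over the closed simplex $\mathcal S$, with vertices $e_g$. Write $q_d^{\rm mix}$ for the pooled quantile in state $d$, and put

$$
\mathcal G=\sup_{\omega\in\mathcal S}\|\Delta(\cdot;\omega)\|_1 .
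$$

**The cohort configuration.** Let $\mathbf F_d(y)=(F_{1,d}(y),\dots,F_{K,d}(y))\in[0,1]^K$. This vector lies on the diagonal of the cube when all cohort CDFs agree at $y$. Let $\mu_d$ be the image of Lebesgue measure under $\mathbf F_d$, restricted to points off the diagonal. With two cohorts, $\mu_d$ lives on their P–P plot and gives each arc the length of the outcome interval that it spans.

Write $\|u\|=\max_g|u_g|$, and define the seminorm

$$
V(u)=\Big\{\sum_{h<k}(u_h-u_k)^2\Big\}^{1/2},\qquad \max_gu_g-\min_gu_g\le V(u)\le K\|u\|.
$$

Finite means imply $\int V\,d\mu_d<\infty$. The distance between the two configurations is

$$
\mathcal D=\sup_\Phi\int\Phi\,d(\mu_0-\mu_1),
$$

where $\Phi$ ranges over functions on the cube that are 1-Lipschitz for $\|\cdot\|$ and vanish on the diagonal. It is zero exactly when $\mu_0=\mu_1$.

**Ranks at which cohorts differ.** Define the open sets

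$$
\mathcal O_d=\bigcup_y\Big(\min_gF_{g,d}(y),\ \max_gF_{g,d}(y)\Big),\qquad \mathcal O=\mathcal O_0\cup\mathcal O_1 .
$$

When the quantile functions are continuous, $\tau\notin\mathcal O$ means that within each state all cohorts have the same $\tau$-quantile.

## 3 Rigidity, Lower Bounds, and Single-Quantile Exceptions

### 3.1 Equality of the two curves

**Proposition 1 (The equality class).** *The following are equivalent.*

*(i) $\Delta(\cdot;\omega)=0$ almost everywhere, for every $\omega$ in some nonempty relatively open subset of $\mathcal S$.*

*(ii) $\Delta(\tau;\omega)=0$ for all $\tau\in(0,1)$ and all $\omega\in\mathcal S$.*

*(iii) $\mu_0=\mu_1$.*

*(iv) $\delta_1=\dots=\delta_K$, and this common curve is constant on each connected component of $\mathcal O$.*

*Suppose also that the quantile functions are continuous, and that $Q_{1,0}(\tau)=\dots=Q_{K,0}(\tau)$ for at most countably many $\tau$. Then (i)–(iv) hold if and only if treatment shifts every cohort by the same constant.*

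Two of the sufficient conditions in Hounyo (2026) are common cohort quantiles and a common location shift. Part (iv) shows that once weights may vary, every instance of equality is obtained by joining these two along the quantile axis.

### 3.2 The cubic law

**Guide to the next proposition.** Parts (iii)–(v) contain the main result. Part (ii) is the underlying estimate, and it also covers unbounded outcomes.

**Proposition 2 (Two-sided bounds with optimal exponents).** *Let $C_K=6144K^8$.*

*(i) $\mathcal G\le2\mathcal D$, and $\|\delta_g-\delta_h\|_1\le2\mathcal D$ for all $g,h$.*

*(ii) For every $\eta>0$,*

$$
\mathcal D\le\sum_{d=0}^1\int\min\{V,\eta\}\,d\mu_d+\frac{C_K\,\mathcal G}{\eta^2}.\tag{2}
$$

*(iii) If outcomes lie in an interval of length $R$, then*

$$
\frac{\mathcal D^3}{27\,C_KR^2}\le\mathcal G\le2\mathcal D .\tag{3}
$$

*(iv) Under the same support condition, (1) holds with a constant $c>0$ that does not depend on $K$. It also holds with $\mathrm{QTT}_{\rm mix}$ on the right. In particular, $\mathcal G\ge c\,\|\delta_g-\delta_h\|_1^3/R^2$ for all $g,h$.*

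*(v) For every $K$, with $R=1$, there are designs with $\mathcal D\to0$ and $\mathcal G\asymp\mathcal D^3$. There are others with $\mathcal D\to0$ and $\mathcal G=\mathcal D$. The exponent three in (1) cannot be lowered, even for smooth densities bounded away from zero.*

The envelope in Hounyo (2026) uses only the cohort quantiles at one $\tau$, so it can be large when treatment does nothing. Both bounds in (3) use the full distributions, and they vanish exactly on the equality class.

The forced gap is not an artifact of rapid oscillation in $\tau$. The proof of (2) uses $\Delta$ only through the rank-weighted summaries $\int_0^t(t-\tau)\Delta(\tau;\omega)\,d\tau$. The lower bounds therefore hold with the largest absolute value of these summaries in place of the $L^1$ norm. The constants are crude, and only the exponents are claimed to be sharp.

### 3.3 Equality at one quantile

Fix $\tau$. Write $a_g=Q_{g,0}(\tau)$, $b_g=Q_{g,1}(\tau)$, and, in this subsection, $\delta=b-a\in\mathbb R^K$. Let

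$$
X=(\min_g a_g,\max_g a_g),\quad Y=(\min_g b_g,\max_g b_g),\quad \psi_d=\mathbf F_d-\tau\mathbf 1,\quad E=\operatorname{span}(\mathbf 1,\delta).
$$

Assume that, in each state, every CDF is continuous and strictly increasing on an open interval containing all the cohort $\tau$-quantiles. Call $\tau$ *order-free* if $\Delta(\tau;\omega)=0$ for all $\omega\in\mathcal S$.

**Proposition 3 (Classification of order-free quantiles).**

*(i) Suppose $\delta=k\mathbf 1$ for a constant $k$. Then $\tau$ is order-free if and only if $\psi_1(x+k)$ is a positive multiple of $\psi_0(x)$ for every $x\in X$.*

*(ii) Suppose $\delta$ is not constant and $\psi_0(x)\in E$ for every $x\in X$, as is automatic when $K=2$. Then $q_0^{\rm mix}=f(\omega\cdot\delta)$ on positive weights, for some function $f$. Moreover, $\tau$ is order-free if and only if $\psi_1(z+f(z))$ is a multiple of $\delta-z\mathbf 1$ for every $z\in(\min_g\delta_g,\max_g\delta_g)$.*

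*(iii) In every other case, $\tau$ is order-free if and only if there are constants $\theta_0,\theta_1$, with $\theta_0+\theta_1(x+y)>0$ on $X\times Y$, and positive functions $\lambda_0,\lambda_1$ such that, for all $g$,*

$$
\begin{aligned}
F_{g,0}(x)-\tau&=\lambda_0(x)\,(x-a_g)\{\theta_0+\theta_1(x+b_g)\},&&x\in X,\\
F_{g,1}(y)-\tau&=\lambda_1(y)\,(y-b_g)\{\theta_0+\theta_1(y+a_g)\},&&y\in Y.
\end{aligned}\tag{4}
$$

The family (4) is available for arbitrary $a$ and $b$. Take $\theta_0=1$, take $|\theta_1|$ small, and let the $\lambda_d$ be small constants. The cohort densities are then linear on $X$ and $Y$.

When $\theta_1=0$, averaging and mixing agree within each state. When $\theta_1\ne0$, put $k=-\theta_0/(2\theta_1)$. Averaging the first line of (4) at $x=q_0^{\rm mix}$ and using $\Delta=0$ gives

$$
(q_0^{\rm mix}-k)(q_1^{\rm mix}-k)=\sum_g\omega_g(a_g-k)(b_g-k).
$$

So outside cases (i) and (ii), the *difference* of the two quantiles aggregates linearly only if both quantiles do, or a centered *product* of them does.

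**Corollary 1 (One quantile suffices for Gaussian cohorts).** *Suppose all $2K$ distributions are nondegenerate Gaussian, at least three untreated distributions are distinct, and the $a_g$ are not all equal. Then $\tau$ is order-free if and only if treatment shifts every cohort by the same constant.*

**Table 1. Relation to the closest work**

| Work | What it provides | What is added here |
|---|---|---|
| Hounyo (2026) | Sharp upper envelopes and examples of equality at fixed weights | The full equality class under varying weights, and lower bounds with the optimal exponent |
| Cox (2007); Vellaisamy (2009) | Conditions for collapsing derivative-type effects | Necessary and sufficient conditions for a binary treatment and any number of groups |
| Colnet et al. (2023) | Which effect measures collapse in every population | Which populations make the QTT collapse |

## 4 Designs That Mark the Limits

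Designs A and B have two cohorts. For larger $K$, duplicate the second cohort.

**Design A: a cubic gap.** For $0<\eta\le1/2$ and $y\in[0,1]$, let

$$
F_{1,0}(y)=F_{2,1}(y)=y+\eta y(1-y),\qquad F_{2,0}(y)=F_{1,1}(y)=y-\eta y(1-y).
$$

Let $Q(\cdot,r)$ invert $y+ry(1-y)$, and put $m(\tau,r)=Q(\tau,-r)-Q(\tau,r)$. The function $m$ is smooth on $[0,1]\times[-\frac12,\frac12]$ and odd in $r$. At weights $\big(\frac{1+s}2,\frac{1-s}2\big)$,

$$
\Delta(\tau)=s\,m(\tau,\eta)-m(\tau,s\eta)=O(\eta^3),
$$

uniformly in $\tau$ and $s$. On the other hand, $\|\delta_1-\delta_2\|_1=2\eta/3$.

**Design B: a linear gap.** Let both untreated distributions be point masses at $0$. Let the treated distributions be point masses at $0$ and $\eta$. Then $\mu_0=0$, while $\mu_1$ has mass $\eta$ at $(1,0)$, so $\mathcal D=\eta/2$. Also $\|\Delta\|_1=2\omega_1\omega_2\eta$, so $\mathcal G=\eta/2$.

**Design C: the weights must vary.** Fix $\omega$ and arbitrary constant effects $\delta_g$. Put $k_g=\delta_g-\omega\cdot\delta$ and $\varphi_g(t)=\int_0^1e^{itk_gz}dz$. Give untreated cohort $g$ the characteristic function $e^{-t^2/2}\prod_{h\ne g}\varphi_h(t)$, and let treatment shift it by $\delta_g$. Since $e^{itk_g}-1=itk_g\varphi_g(t)$,

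$$
\sum_g\omega_g(e^{itk_g}-1)\prod_{h\neq g}\varphi_h(t)=it\prod_h\varphi_h(t)\sum_g\omega_gk_g=0 .
$$

The treated mixture is therefore the untreated mixture shifted by $\omega\cdot\delta$, and $\Delta(\cdot;\omega)\equiv0$. No lower bound like (1) can hold at a single prespecified weight vector.

**Design D: the tails must be included.** Let cohort $g$ be uniform on $[s_{g,d},s_{g,d}+1]$ in state $d$, with $s_{g,d}\in[0,\varepsilon]$. For $\tau\in[\varepsilon,1-\varepsilon]$, the pooled quantile is $\tau+\sum_g\omega_gs_{g,d}$. All these quantiles are order-free, even if the effects differ across cohorts. This is (4) with $\theta_1=0$.

## 5 Conclusion

Agreement between the averaged and pooled QTT curves at one weight vector does not imply that effects are homogeneous. Agreement that survives small changes in the weights does, and approximate agreement controls heterogeneity at the cube-root rate. At one quantile, or over a trimmed range, there are exceptions, and Proposition 3 lists them.

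Two questions remain open. We do not know the best constant in (1). We also do not know whether some finite set of weight vectors can replace the open set in Proposition 1.

## Supplementary Appendix: Proofs

### A.1 Two identities

For CDFs $F,G$ with finite means,

$$
Q_F(\tau)-Q_G(\tau)=\int\big[1\{F(y)<\tau\}-1\{G(y)<\tau\}\big]dy.
$$

For Lipschitz $\phi$ on $[0,1]$, Fubini's theorem gives $\int\phi'\,(Q_F-Q_G)\,d\tau=\int[\phi(G)-\phi(F)]\,dy$. Apply this within each state and subtract:

$$
\int_0^1\phi'(\tau)\Delta(\tau;\omega)\,d\tau=\int\Big[\sum_g\omega_g\phi(u_g)-\phi(\omega\cdot u)\Big]d(\mu_0-\mu_1),\tag{5}
$$

$$
\int_0^1\phi'(\tau)\{\delta_g(\tau)-\delta_h(\tau)\}\,d\tau=\int\big[\phi(u_g)-\phi(u_h)\big]d(\mu_0-\mu_1).\tag{6}
$$

Both integrands on the right vanish on the diagonal and are $O(V)$. Below, $\nu_d$ denotes the finite measure $V^2\mu_d$.

### A.2 Proof of Proposition 1

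**(i) implies (iii).** Take $\phi(x)=x^{n+2}$ with $n\ge0$. The right side of (5) is a polynomial in $\omega$ on the hyperplane $\sum_g\omega_g=1$. It vanishes on an open set, hence on the whole hyperplane. Differentiating twice in direction $e_h-e_k$ and summing over $h<k$ gives

$$
\int(\omega\cdot u)^n\,d(\nu_0-\nu_1)=0 .
$$

By homogeneity this holds for all $\omega\in\mathbb R^K$. So $\nu_0$ and $\nu_1$ have the same moments on the cube and are equal. Dividing by $V^2$ gives (iii).

**(iii) implies (iv).** By (6) and left-continuity, all $\delta_g$ coincide. By right-continuity of $\mathbf F_d$, we have $\tau\in\mathcal O_d$ exactly when $\mu_d\{\min_gu_g<\tau<\max_gu_g\}>0$. Hence $\mathcal O_0=\mathcal O_1=\mathcal O$.

If $\mathbf F_d(y)=x\mathbf 1$, monotonicity puts every value of $\mathbf F_d$ below or above $x\mathbf 1$, so $x\notin\mathcal O_d$. Therefore, for $\tau<\tau'$ in one component of $\mathcal O$,

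$$
Q_{1,d}(\tau')-Q_{1,d}(\tau)=\mathrm{Leb}\{y:\tau\le F_{1,d}(y)<\tau'\}=\mu_d\{\tau\le u_1<\tau'\}.
$$

The right side does not depend on $d$, so $\delta_1(\tau')=\delta_1(\tau)$.

**(iv) implies (ii).** Let $(\alpha,\beta)$ be a component of $\mathcal O$ on which the common effect equals $k$. Put $\chi(x)=\min\{\max(x,\alpha),\beta\}$. Since $Q_{g,1}=Q_{g,0}+k$ on $(\alpha,\beta)$, we have $\chi(F_{g,1}(y+k))=\chi(F_{g,0}(y))$ for all $g$ and $y$.

Because $\alpha,\beta\notin\mathcal O$, each $\mathbf F_d(y)$ lies in $[0,\alpha]^K$, $[\alpha,\beta]^K$, or $[\beta,1]^K$. The map $\chi$ is affine on each of the three intervals, so it commutes with mixing. The pooled CDFs thus satisfy the same identity, and $\mathrm{QTT}_{\rm mix}=k$ on $(\alpha,\beta)$.

Now let $\tau\notin\mathcal O$ be a continuity point of all the quantile functions. If $Q_{g,d}(\tau)<y<Q_{h,d}(\tau)$, then $F_{h,d}(y)<\tau<F_{g,d}(y)$, a contradiction. So the cohort quantiles agree within each state, the pooled quantile equals their common value, and $\Delta(\tau;\omega)=0$. This gives $\Delta=0$ almost everywhere, and left-continuity gives (ii).

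Clearly (ii) implies (i). Under the additional hypotheses, $(0,1)\setminus\mathcal O$ is countable. The common curve in (iv) is then continuous with countable range, hence constant. ∎

### A.3 Proof of Proposition 2

**Part (i).** When $|\phi'|\le1$, the integrands on the right of (5) and (6) are 2-Lipschitz and vanish on the diagonal. Choose $\phi'$ to be the sign of $\Delta$, or of $\delta_g-\delta_h$.

**Part (ii).** The idea is to parametrize each configuration by its accumulated $\nu_d$-mass. Second differences of the gap in $\omega$ then show that points with the same parameter are close.

*Step 1: parametrization.* Let $M_d$ be the total mass of $\nu_d$. For $0<r<M_d$, put

$$
P_d(r)=\mathbf F_d(y_d(r)),\qquad y_d(r)=\inf\Big\{y:\int_{-\infty}^yV(\mathbf F_d)^2\ge r\Big\}.
$$

Set $P_d(r)=\mathbf 0$ for $r\le0$, and $P_d(r)=\mathbf 1$ for all remaining $r$. Each coordinate $P_{d,g}$ is nondecreasing. The map $P_d$ carries Lebesgue measure on $(0,M_d)$ to $\nu_d$.

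*Step 2: an order comparison.* Fix $\varepsilon>\mathcal G$ and $0<\gamma\le1$, and put $\zeta=2K^4\varepsilon/\gamma^2$. We claim that, for all $g$ and $d$, if $r-r'\ge\zeta$ then

$$
P_{1-d,g}(r')-\gamma V(P_{1-d}(r'))\le P_{d,g}(r)+\gamma V(P_d(r)).\tag{7}
$$

Let $\rho=\gamma/K$ and $\omega=(1-\gamma)e_g+\rho\mathbf 1$. For $h<k$ and $|z|\le1$, the vector $\tilde\omega=\omega+\rho z(e_h-e_k)$ lies in $\mathcal S$ and has $\tilde\omega_g\ge1-\gamma$. Hence

$$
|\tilde\omega\cdot u-u_g|\le\gamma V(u).\tag{8}
$$

For $t\in[0,1]$, take $\phi(x)=\frac12(t-x)_+^2$. Then $|\phi'|\le1$, and

$$
\phi(x+v)-2\phi(x)+\phi(x-v)=v^2\Pr(x+vZ\le t),
$$

where $Z$ has density $1-|z|$ on $[-1,1]$. Take the second difference of (5) at $\omega$ with step $\rho(e_h-e_k)$, and sum over $h<k$. The terms linear in the weights cancel, leaving

$$
|N_0(t)-N_1(t)|\le\binom K2\frac{4\mathcal G}{\rho^2}<\zeta,\tag{9}
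$$

where

$$
N_d(t)=\int\sum_{h<k}\frac{(u_h-u_k)^2}{V(u)^2}\Pr\{\omega\cdot u+\rho Z(u_h-u_k)\le t\}\,d\nu_d(u).
$$

Suppose (7) fails, and let $t$ be its right side. Then $0\le t<1$, $r'>0$, and $r<M_d$. By (8) and monotonicity, the integrand of $N_d(t)$ equals one at every $P_d(s)$ with $s\le r$ that lies off the diagonal. So $N_d(t)\ge r$. Likewise, the integrand of $N_{1-d}(t)$ is zero at $P_{1-d}(s)$ for $s\ge r'$, so $N_{1-d}(t)\le r'$. This contradicts (9) and proves (7).

*Step 3: points with the same parameter.* Let $T(r)=\sum_gP_{0,g}(r)\in[0,K]$. Monotonicity gives $\|P_0(r)-P_0(s)\|\le|T(r)-T(s)|$. For a given $r$, write

$$
v=V(P_0(r)),\quad \ell=\|P_1(r)-P_0(r)\|,\quad o=\max\{T(r+\zeta)-T(r),\,T(r)-T(r-\zeta)\}.
$$

Apply (7) to compare $P_1(r)$ with $P_0(r+\zeta)$ and with $P_0(r-\zeta)$. Since $V$ is $K$-Lipschitz,

$$
\ell\le o+\gamma(2v+Ko+K\ell).
$$

If $\gamma\le1/(2K)$, it follows that $\ell\le3o+4\gamma v$.

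We now let $\gamma$ depend on $r$. When $v>\eta$, choose $\gamma=\eta/(8Kv)$. Then

$$
2K\ell\le\eta+6Ko,\qquad \zeta=\zeta(r)=128K^6\varepsilon v^2/\eta^2 .\tag{10}
$$

*Step 4: nonnegative test functions.* Let $\Phi\ge0$ be admissible in the definition of $\mathcal D$, so that $\Phi\le V/2$. Put $\Psi=\Phi/V^2$ off the diagonal and $\Psi=0$ on it. Then $\int\Phi\,d\mu_d=\int_0^\infty\Psi(P_d(r))\,dr$. When $v>0$, the inequality $(1+x)^{-2}\ge1-2x$ gives

$$
v^2\Psi(P_1(r))\ge\frac{\{\Phi(P_0(r))-\ell\}_+}{(1+K\ell/v)^2}\ge\Phi(P_0(r))-2K\ell .
$$

Since also $\Psi\ge0$, we obtain $\Psi(P_0(r))-\Psi(P_1(r))\le v^{-2}\min\{v,2K\ell\}$. Integrating over $(0,M_0)$ and using (10),

$$
\int\Phi\,d(\mu_0-\mu_1)\le\int\min\{V,\eta\}\,d\mu_0+6K\int_{\{v>\eta\}}v^{-2}\min\Big\{\frac v{6K},\,o\Big\}dr .\tag{11}
$$

*Step 5: the last integral.* The minimum in the last integrand is at most the length of

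$$
I_r=\Big\{t:\ T(r-\zeta(r))<t<T(r+\zeta(r)),\ \ |t-T(r)|\le\frac{v(r)}{6K}\Big\}.
$$

Fix $t\in(0,K)$, and let $A_t=\{r:v(r)>\eta,\ t\in I_r\}$. Suppose $A_t$ is nonempty, and put $v_*=\sup_{A_t}v$. For $r,s\in A_t$,

$$
|v(r)-v(s)|\le K|T(r)-T(s)|\le\{v(r)+v(s)\}/6 .
$$

Hence $v\ge\frac57v_*$ on $A_t$. Each $r\in A_t$ also lies within $\zeta(r)$ of the point $\sup\{s:T(s)<t\}$. So $A_t$ has measure at most $256K^6\varepsilon v_*^2/\eta^2$, and

$$
\int_{A_t}v^{-2}dr\le512K^6\varepsilon/\eta^2 .
$$

By Fubini's theorem, the last term of (11) is at most $3072K^8\varepsilon/\eta^2$.

For a general admissible $\Phi$, apply this bound to $\Phi_+$. Apply it again to $\Phi_-$ with the two states exchanged. Adding the results and letting $\varepsilon\downarrow\mathcal G$ proves (2).

**Part (iii).** Each $\mu_d$ has mass at most $R$, so $\mathcal D\le2R\eta+C_K\mathcal G/\eta^2$. Choose $\eta=(C_K\mathcal G/R)^{1/3}$, or let $\eta\downarrow0$ if $\mathcal G=0$. This gives $\mathcal D\le3(C_KR^2\mathcal G)^{1/3}$.

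**Part (iv).** Let $\Gamma$ be the left side of (1). Treat the populations pooled with $\omega'$ and $\omega''$ as two new cohorts. At weights $(1-s,s)$, their gap is

$$
\Delta\big(\cdot;(1-s)\omega'+s\omega''\big)-(1-s)\Delta(\cdot;\omega')-s\Delta(\cdot;\omega''),
$$

whose norm is at most $2\Gamma$. Parts (i) and (iii), with $K=2$, give

$$
\|\mathrm{QTT}_{\rm mix}(\cdot;\omega')-\mathrm{QTT}_{\rm mix}(\cdot;\omega'')\|_1\le6(2C_2R^2\Gamma)^{1/3}.
$$

Replacing $\mathrm{QTT}_{\rm mix}$ by $\mathrm{QTT}_{\rm avg}$ adds at most $2\Gamma$. Since $\Gamma\le2R$, we have $2\Gamma\le2(4R^2\Gamma)^{1/3}$, and (1) follows. Taking $\omega'=e_g$ and $\omega''=e_h$ gives the last claim.

**Part (v).** In Design A, $\mathcal D\ge\eta/3$ by part (i), and $\mathcal D\le\sum_d\int V\,d\mu_d=O(\eta)$. Together with $\mathcal G=O(\eta^3)$ and (3), this gives $\mathcal G\asymp\mathcal D^3$. The same design rules out a smaller exponent in (1). Design B gives $\mathcal G=\mathcal D$. ∎

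### A.4 Proof of Proposition 3

Write $x(\omega)$ and $y(\omega)$ for the two pooled quantiles. They are the unique zeros of $\omega\cdot\psi_0$ and $\omega\cdot\psi_1$, and they are continuous in $\omega$. It therefore suffices to consider positive weights. On these, $x(\cdot)$ has range $X$ unless $a$ is constant, and $y(\cdot)$ has range $Y$ unless $b$ is constant.

We use one fact from linear algebra:

(L) Let $L$ be a subspace such that $L^\perp$ contains a strictly positive vector. If $w$ is orthogonal to every such vector, then $w\in L$.

This holds because those vectors form a nonempty open subset of $L^\perp$.

**Part (i).** If $X$ is empty, both conditions hold. Otherwise, $\tau$ is order-free exactly when, for each $x\in X$, every positive $\omega\perp\psi_0(x)$ is orthogonal to $\psi_1(x+k)$. Apply (L). The multiple is positive because corresponding coordinates have the same signs.

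**Part (ii).** If $X$ is empty, $x(\cdot)$ is constant. Otherwise, write $\psi_0(x)=A\delta+B\mathbf 1$. This vector has entries of both signs, so $A\ne0$, and $x(\omega)=x$ if and only if $\omega\cdot\delta=-B/A$. Thus $x(\omega)=f(\omega\cdot\delta)$. Now apply (L) to the span of $\delta-z\mathbf 1$.

**Part (iii), sufficiency.** Let $\Pi_{0,g}(x)$ and $\Pi_{1,g}(y)$ be the polynomials that multiply $\lambda_0$ and $\lambda_1$ in (4). Then

$$
\Pi_{1,g}(y)-\Pi_{0,g}(x)=(y-x-\delta_g)\{\theta_0+\theta_1(x+y)\}.
$$

Average with weights $\omega$ at $x=x(\omega)$ and $y=y(\omega)$. The left side becomes zero, so $y-x=\omega\cdot\delta$.

This argument needs $Y$ to be nonempty. If $b$ were constant, the first line of (4) would make $\psi_0(x)$ a multiple of $x\mathbf 1-a\in E$. That is excluded in case (iii).

**Part (iii), necessity.**

*Step 1: a collinearity.* The set $X^*=\{x\in X:\psi_0(x)\notin E\}$ is open and nonempty. Take a positive $\omega^*$ with $x(\omega^*)\in X^*$. The vectors $\psi_0(x(\omega^*))$, $\mathbf 1$, and $\delta$ are linearly independent. So, for $(x,y)$ in an open rectangle $X_0\times Y_0$ around $(x(\omega^*),y(\omega^*))$, with $X_0\subset X^*$, the system

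$$
\omega\cdot\psi_0(x)=0,\qquad\omega\cdot\mathbf 1=1,\qquad\omega\cdot\delta=y-x
$$

has a positive solution. Because $\tau$ is order-free, every positive solution has $y(\omega)=y$. By (L),

$$
\psi_1(y)\in\operatorname{span}\{\psi_0(x),\ \delta-(y-x)\mathbf 1\}.\tag{12}
$$

Suppose $\psi_1(y)\in E$. Then (12) makes it a multiple of $\delta-(y-x)\mathbf 1$ for every $x\in X_0$, so it is zero. This forces $b=y\mathbf 1$, which is impossible because $y(\cdot)$ takes every value in $Y_0$.

Modulo $E$, all the vectors $\psi_0(x)$ and $\psi_1(y)$ are therefore nonzero multiples of one vector $\xi\notin E$. We may write

$$
\psi_0(x)=\lambda_0(x)\{\xi+A_0(x)\delta+B_0(x)\mathbf 1\},\qquad
\psi_1(y)=\lambda_1(y)\{\xi+A_1(y)\delta+B_1(y)\mathbf 1\},
$$

with nonzero $\lambda_0,\lambda_1$.

*Step 2: a functional equation.* By (12), the difference of the two vectors in braces is a multiple of $\delta-(y-x)\mathbf 1$. That is,

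$$
B_1(y)-B_0(x)=-(y-x)\{A_1(y)-A_0(x)\}.
$$

Taking a difference in $x$ and then in $y$ gives

$$
(y-y')\{A_0(x)-A_0(x')\}+(x-x')\{A_1(y)-A_1(y')\}=0 .
$$

So $A_0$ and $A_1$ are affine with opposite slopes. After absorbing a multiple of $\delta$ into $\xi$, we have $A_0(x)=\theta_1x$ and $A_1(y)=-\theta_0-\theta_1y$. The equation then gives $B_d(s)=\theta_0s+\theta_1s^2$, up to a common constant that we also absorb. Thus $\psi_d=\lambda_d\Pi_d$ locally, where

$$
\Pi_0(x)=\xi+\theta_1x\,\delta+(\theta_0x+\theta_1x^2)\mathbf 1,\qquad
\Pi_1(y)=\xi-(\theta_0+\theta_1y)\delta+(\theta_0y+\theta_1y^2)\mathbf 1 .
$$

*Step 3: from local to global.* Suppose two triples $(\xi,\theta_0,\theta_1)$ give parallel curves $\Pi_0$ on an interval. Reducing modulo $E$ shows that the ratio is constant, so the triples are proportional. Up to scale, the triple therefore depends only on $x(\omega^*)$, and it is constant on each component of $X^*$.

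Suppose such a component has an endpoint $\bar x\in X$. The vector $\psi_0(\bar x)$ is nonzero, and by continuity it is parallel to $\Pi_0(\bar x)\notin E$. Then $\bar x\in X^*$, a contradiction. So $X^*=X$, and one triple works for every positive $\omega^*$. The representation therefore holds on all of $X$ and $Y$.

*Step 4: constants and signs.* By continuity, the nonzero vectors $\psi_0(a_g)$ and $\Pi_0(a_g)$ are parallel. The $g$th coordinate of the first is zero, so $\xi_g=-\theta_0a_g-\theta_1a_gb_g$. Substitution gives (4).

For $x\in X\setminus\{a_1,\dots,a_K\}$, the sign of $F_{g,0}(x)-\tau$ is that of $x-a_g$. All the numbers $\theta_0+\theta_1(x+b_g)$ therefore have the strict sign of $\lambda_0(x)$. Hence $\theta_0+\theta_1(x+y)\ne0$ for these $x$ and all $y\in Y$. A zero anywhere in the open rectangle $X\times Y$ would produce zeros for a whole interval of $x$, so there is none. Rescale the triple so that this function is positive. Then (4) forces $\lambda_0,\lambda_1>0$. ∎

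### A.5 Proof of Corollary 1

A common shift is order-free by Proposition 1. For the converse, let $S_g=1-F_{g,0}$ and $\bar\tau=1-\tau$. Analytic identities that hold on $X$ extend to $\mathbb R$. Also, the ratio of two distinct Gaussian survival functions tends to $0$ or $\infty$ at $+\infty$.

In case (ii) of Proposition 3, take three cohorts with distinct untreated distributions. Some nonzero vector supported on them is orthogonal to $\mathbf 1$ and $\delta$. This gives a linear relation among three distinct $S_g$, which their tails forbid.

In case (iii), $(\bar\tau-S_g)\Pi_{0,h}=(\bar\tau-S_h)\Pi_{0,g}$ for all $g,h$. The polynomial $\Pi_{0,g}-\Pi_{0,h}$ then tends to zero at $+\infty$, so it vanishes. This gives $S_g=S_h$ for all $g,h$, a contradiction.

Only case (i) remains. Put $\tilde S_g(x)=1-F_{g,1}(x+k)$. Given $g$, choose $h$ with $S_h\ne S_g$. Proportionality gives

$$
(\bar\tau-\tilde S_g)(\bar\tau-S_h)=(\bar\tau-\tilde S_h)(\bar\tau-S_g).\tag{13}
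$$

Equivalently, $\bar\tau(\tilde S_g+S_h-\tilde S_h-S_g)=\tilde S_gS_h-\tilde S_hS_g$. The right side is negligible relative to the heaviest of the four tails. That function must therefore occur in both $\{\tilde S_g,S_h\}$ and $\{\tilde S_h,S_g\}$.

Cancel the corresponding factor in (13). Since $S_g\ne S_h$, the only possibility is $\tilde S_g=S_g$ and $\tilde S_h=S_h$. Every cohort is thus shifted by $k$. ∎

## References

Colnet, B., J. Josse, G. Varoquaux, and E. Scornet (2023). Risk ratio, odds ratio, risk difference... Which causal measure is easier to generalize? arXiv:2303.16008.

Cox, D. R. (2007). On a generalization of a result of W. G. Cochran. *Biometrika* 94, 755–759.

Cramér, H., and H. Wold (1936). Some theorems on distribution functions. *Journal of the London Mathematical Society* 11, 290–294.

Figalli, A., and N. Gigli (2010). A new transportation distance between non-negative measures, with applications to gradients flows with Dirichlet boundary conditions. *Journal de Mathématiques Pures et Appliquées* 94, 107–130.

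Firpo, S., N. M. Fortin, and T. Lemieux (2009). Unconditional quantile regressions. *Econometrica* 77, 953–973.

Graf, H., and R. Sauer (1924). Über dreifache Geradensysteme in der Ebene, welche Dreiecksnetze bilden. *Sitzungsberichte der Bayerischen Akademie der Wissenschaften*, 119–156.

Greenland, S., J. M. Robins, and J. Pearl (1999). Confounding and collapsibility in causal inference. *Statistical Science* 14, 29–46.

Hounyo, U. (2026). Distributional difference-in-differences: Aggregation before or after quantile inversion? arXiv:2609.27944.

Van Dijcke, D., and K. Wüthrich (2026). IV regression with distribution-valued outcomes. arXiv:2605.28749.

Vellaisamy, P. (2009). A-collapsibility of distribution dependence and quantile regression coefficients. arXiv:0906.5546.

Yaari, M. E. (1987). The dual theory of choice under risk. *Econometrica* 55, 95–115.
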